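# Local Optimisation of Pessimistic Bi-Level Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pessimistic bi-level problems whose follower solves a non-convex problem over a fixed compact set. The data are smooth in the leader's variables, and single-level subproblems in the follower's variables are solved exactly. Tsoukalas, Wiesemann and Rustem asked how their semi-infinite procedure behaves if its master problems are solved only locally. We show that it can have a continuum of non-stationary limits. A modified master problem restores stationarity at all limits with a unique best response.

We then give a randomised descent procedure that leads from a strictly feasible point to an approximate Fritz John point. The number of subproblems it solves is bounded independently of the dimensions and logarithmically in the accuracy with which the follower is modelled. For semi-algebraic data this yields a guarantee for the exact problem, jumps of the leader's cost included: radius $\delta$, residual $\eta$ and failure probability $p$ require $O(\delta^{-1}\eta^{-3}\log(1/(\delta\eta p)))$ subproblems, with an instance-dependent constant. In contrast, locating a local minimiser of the $\epsilon$-approximation is $\Sigma_2^p$-hard.

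## 1 Introduction

We study the problem

$$\min_{x\in X}\ c^\top x\quad\text{subject to}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y(x)=\arg\max_{y'\in Y}h(x,y').\tag{P}$$

The set $X\subset\mathbb R^n$ is convex and compact, with non-empty interior and diameter $D$. The set $Y\subset\mathbb R^m$ is non-empty and compact, and $\|c\|=1$. The functions $g,h:\mathbb R^n\times Y\to\mathbb R$ are continuous, and so are their gradients $\nabla g,\nabla h$ with respect to $x$. These gradients are bounded by $L\ge1$ and are $L$-Lipschitz in $x$.

No convexity is required, and $Y$ may be disconnected or finite. Polynomial data satisfy the assumptions after a cut-off far from $X$. Several constraints are handled by appending an index to $y$, and a nonlinear objective by an epigraph variable.

The main example is a game whose leader minimises the worst-case cost $\max_{y\in\mathcal Y(x_A)}F(x_A,y)$. Here $x=(x_A,\tau)$, $c^\top x=\tau$ and $g=F-\tau$. The cost can jump when the follower switches between distant optima, and good decisions often lie next to a jump.

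Put $h^*(x)=\max_{y\in Y}h(x,y)$. For $\epsilon>0$, the approximation $P(\epsilon)$ replaces $\mathcal Y(x)$ with

$$\mathcal Y_\epsilon(x)=\{y\in Y:h(x,y)>h^*(x)-\epsilon\}.$$

We write $P(0)$ for $P$. Tsoukalas, Wiesemann and Rustem [21] solve $P(\epsilon)$ through the master problems

$$\min_{(x,y')\in X\times Y}c^\top x\quad\text{s.t.}\quad g(x,y')\le0,\quad [g(x,y)\le0]\vee[h(x,y)\le h(x,y')-\epsilon]\quad\forall y\in Y_K.\tag{1.1}$$

The finite set $Y_K$ is initially empty. Given a solution $x_K$, it is enlarged by a maximiser of $\min\{g(x_K,y),\,h(x_K,y)-h^*(x_K)+\epsilon\}$, as long as this maximum is positive.

They name efficient local methods as their principal open direction. They propose to keep the global subproblems but to solve (1.1) locally, and they ask for a convergence analysis. We call this the *local variant*. The following example shows the difficulty.

**A leader who never moves.** Let $X=[0,1]\times[-10,10]$, $Y=[-3,3]$, $0<\epsilon\le1$ and

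$$F(x_A,y)=2y-x_A,\qquad h(x,y)=-(y-x_A)^2.$$

Then $P(\epsilon)$ is the linear program with constraint $\tau\ge x_A+2\sqrt\epsilon$, and $x_A=0$ is optimal.

The first master problem has the unique solution $(x_A,\tau,y')=(1,-7,-3)$. Every response generated at $x_A=1$ satisfies $|y-1|<\sqrt\epsilon$, so its second disjunct fails for all $x_A$ near $1$. Hence $(1,\,2\max Y_K-1,\,-3)$ is a local minimiser of every later master problem. Each iteration raises $\tau$ by at least the current violation, so $\tau\to1+2\sqrt\epsilon$. This run converges to the leader's *worst* decision.

Our results are as follows.

1. For a scalar follower variable, every regular solution at which the tolerance $\epsilon$ binds lies on a curve of non-stationary limits of the local variant (Theorem 3.4).
2. Coming close to a local minimiser of $P(\epsilon)$ is $\Sigma_2^p$-hard (Theorem 3.5).
3. A master problem with rounded disjunctions yields stationary limits for any local solver, provided that the best response at the limit is unique (Theorem 4.1).
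4. From a strictly feasible start, a descent procedure reaches approximate stationarity without any uniqueness assumption. Its bound is dimension-free and logarithmic in the rounding parameter (Theorem 5.2).
5. For semi-algebraic data, the same procedure certifies approximate stationarity by normals of the exact strictly feasible region of $P$. The exponents in its bound are the same for all instances (Theorem 5.3).

The last two items are our main results. Section 2 reviews related work and Section 3 analyses the problem. Sections 4 and 5 present the two procedures, and Section 6 concludes.

## 2 Relation to existing research

**2.1 Semi-infinite programs.** The procedure of [21], developed further in [22], descends from that of Blankenship and Falk [3]. Disjunctive master problems also appear in generalised semi-infinite programming [17]. These analyses rely on global solutions. For ordinary semi-infinite programs, adaptive discretisation can be combined with stationary points; see [2] for a recent method. Theorem 3.4 shows that disjunctions destroy this property. The rounding that we use is a standard quadratic smoothing of a minimum [18]. What matters here is that it only perturbs the tolerance $\epsilon$, see (3.4).

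**2.2 Bi-level problems.** Smooth bi-level problems can have highly irregular objectives [5]. Clarke stationarity with non-unique responses is studied in [7] under an error bound, and in [9] by means of definability and randomised queries. In its usual form this notion needs a locally Lipschitz objective, which excludes jumps. Smooth approximations of pessimistic problems are treated in [6], and [14] smooths the objective induced by a non-convex follower who runs a prescribed algorithm. We know of no earlier complexity bound that is stated in terms of the exact region of $P$ and allows jumps.

Finding local minimisers is NP-hard for quadratic programs [1] and for linear bi-level problems [19]. Theorem 3.5 borrows the use of homogeneous instances from [1].

**2.3 Non-smooth optimisation.** Our descent procedure follows Goldstein's method [12], with the minimum-norm update of Zhang et al. [24] and the random directions of Davis et al. [10]. Grimmer and Jia [13] obtain the order $\delta^{-1}\eta^{-3}$ for Lipschitz constraints, and theirs is the closest earlier result. It measures the residual with unnormalised gradients. For $P(\epsilon)$ such a test can be void unless $\eta$ is of order $\sqrt\epsilon$ or smaller (Section 3.1), which makes the bound polynomial in $1/\epsilon$.

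We work with unit normals instead and find them by bisection. Logarithmic line searches are known for smooth functions [15] and weakly convex functions [10], but our constraint is of neither kind. The bound of Kong and Lewis [16] covers differences of convex functions and grows linearly with a modulus of non-convexity. Lemma 5.1 makes this dependence logarithmic by using the follower's best responses.

## 3 Problem analysis

### 3.1 Stationarity

For real $e$, define

$$G(x,e)=\max_{y\in Y}\min\{g(x,y),\ h(x,y)-h^*(x)+e\}.$$

This function is $2L$-Lipschitz in $x$ and $1$-Lipschitz in $e$. For $e>t$ we have

$$G(x,e)\le t\iff g(x,y)\le t\quad\forall y\in\mathcal Y_{e-t}(x).\tag{3.1}$$

Thus the constraint of $P(\epsilon)$ is $G(x,\epsilon)\le0$ when $\epsilon>0$. Moreover $G(\cdot,0)\le0$ everywhere, and

$$\Omega=\{x:G(x,0)<0\}=\{x:g(x,y)<0\ \ \forall y\in\mathcal Y(x)\}$$

is the strictly feasible region of $P$.

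Let $\mathcal D(x,e)$ be the convex hull of all limits of gradients $\nabla G(x_j,e_j)$ with $(x_j,e_j)\to(x,e)$. This mapping is bounded and has a closed graph. Its values contain the Clarke subdifferential $\partial G(\cdot,e)(x)$. We denote the normal cone of $X$ by $N_X$.

**Definition 3.1.** Let $\epsilon>0$. A feasible point $x$ of $P(\epsilon)$ is *stationary* if there are $\alpha,\beta\ge0$ and $v\in\mathcal D(x,\epsilon)$ with

$$\alpha+\beta=1,\qquad\beta G(x,\epsilon)=0,\qquad-(\alpha c+\beta v)\in N_X(x).$$

Local minimisers are stationary by Clarke's multiplier rule [8]. Where $G$ is continuously differentiable, this is the classical Fritz John condition.

An approximate version needs care. In the introductory example, every point with $\tau=x_A+2\sqrt\epsilon$ has

$$\nabla G=\frac{\sqrt\epsilon}{1+\sqrt\epsilon}\,(1,-1).$$

If $\epsilon\le\eta^2/2$, all these points satisfy the Fritz John condition up to a residual $\eta$, with $\beta=1$. We therefore use unit normals, of which we need two kinds.

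- For $\mu>0$, a *$\mu$-normal at $z$* is a vector $\nabla G(z,e)/\|\nabla G(z,e)\|$, where the gradient exists and is non-zero, $|e-\epsilon|\le\mu$ and $-4\mu<G(z,e)<-\mu$. By (3.1), it is the outer normal of a tightening of $P(\epsilon)$ whose right-hand side and tolerance have changed by less than $5\mu$.
- An *exact normal at $z\in\partial\Omega$* is a unit vector $\nu$ such that $\partial\Omega$ is a $C^1$ hypersurface near $z$, $\nu$ is normal to it, and $z-s\nu\in\Omega$ for all small $s>0$.

In a game, the exact normals include the normalised vectors $(\nabla\varphi,-1)$ where the leader's cost $\varphi$ is smooth, and horizontal vectors where it jumps.

**Definition 3.2.** Fix one of the two kinds. A feasible point $x$ is *$(\delta,\eta)$-stationary* if a vector of norm at most $\eta$ is a convex combination of $c$, normals of that kind, and unit outer normals of $X$, all taken at points within distance $\delta$ of $x$.

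**Proposition 3.3.** *Let $\epsilon>0$, and let $x_j$ be $(\delta_j,\eta_j)$-stationary with respect to $\mu_j$-normals. If $\delta_j,\eta_j,\mu_j\to0$ and $x_j\to\bar x$, then $\bar x$ is stationary.*

*Proof.* The point $\bar x$ is feasible. By Carathéodory's theorem each combination needs at most $n+1$ terms. Pass to a subsequence along which their types are constant and all weights, vectors and underlying gradients converge.

If a $\mu_j$-normal occurs, then $G(\bar x,\epsilon)=0$ and its gradient tends to an element of $\mathcal D(\bar x,\epsilon)$. If this element is zero, take $\beta=1$. In all other cases the limit has the form $\alpha c+\beta v+\nu=0$, with $\alpha,\beta\ge0$, $v\in\mathcal D(\bar x,\epsilon)$ and $\nu\in N_X(\bar x)$. Since $X$ has interior points, no convex combination of its unit normals at $\bar x$ vanishes. Hence $\alpha+\beta>0$. ∎

### 3.2 Locally solved master problems

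Fix $\epsilon>0$ and write $b(x,y)=h(x,y)-h^*(x)+\epsilon$. A subscript $y$ denotes a partial derivative.

**Theorem 3.4.** *Let $Y$ be an interval and $\bar x$ an interior point of $X$, with $g$ and $b$ of class $C^2$ near $\{\bar x\}\times Y$. Assume the following.*

1. *Exactly one $\bar y\in Y$ satisfies $\min\{g,b\}(\bar x,\bar y)\ge0$. It is an interior point, and $g=b=0$ and $g_yb_y<0$ at $(\bar x,\bar y)$.*
2. *The vectors $\nabla g(\bar x,\bar y)$ and $\nabla b(\bar x,\bar y)$ are linearly independent.*
3. *For some $\kappa>0$, all feasible $x$ near $\bar x$ satisfy $c^\top(x-\bar x)\ge\kappa\|x-\bar x\|^2$.*

*Then there are an open interval $J\ni\bar y$ and an injective curve $\xi:J\to X$ of feasible points, with $\xi(\bar y)=\bar x$, such that no $\xi(y)$ with $y\ne\bar y$ is stationary. Once $Y_K$ contains two points of $J$, the local variant can be continued so as to converge to $\xi(y)$, for any prescribed $y$ between them.*

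*Proof.* After a reflection of $Y$, we have $g_y>0>b_y$ and $|b|<\epsilon$ on a closed interval $I$ around $\bar y$, for all $x$ near $\bar x$. For such $x$, the functions $g(x,\cdot)$ and $b(x,\cdot)$ have unique zeros $u(x)$ and $w(x)$ in $I$, and $\min\{g,b\}<0$ outside $I$. Thus

$$\min\{g,b\}(x,y)>0\iff u(x)<y<w(x).\tag{3.2}$$

The maximum defining $G$ is attained where its two terms cross. By the implicit function theorem, $G$ is $C^1$ near $(\bar x,\epsilon)$, and

$$\nabla G=\frac{-b_y\nabla g+g_y\nabla b}{g_y-b_y}\ne0.$$

Since $\bar x$ is a local minimiser, $c+\alpha\nabla g+\beta\nabla b=0$ at $(\bar x,\bar y)$ for some $\alpha,\beta>0$.

By (3.2), the manifold $\{x:g(x,\bar y)=b(x,\bar y)=0\}$ is feasible near $\bar x$. Assumption 3 therefore makes $\alpha\nabla^2g+\beta\nabla^2b$ positive definite on its tangent space. Apply the implicit function theorem to the optimality conditions of

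$$\min\{c^\top x:\ g(x,u)\le0,\ b(x,w)\le0\}.\tag{3.3}$$

For $u,w$ in an interval $J\ni\bar y$, we obtain a strict local minimiser $\xi(u,w)$ at which both constraints are active. This point and its multipliers are $C^1$ in $(u,w)$.

Put $\xi(y)=\xi(y,y)$ and $\psi(y)=c^\top\xi(y)$. The curve is injective because $u(\xi(y))=y$, and it lies in $\{G(\cdot,\epsilon)=0\}$. Hence stationarity of $\xi(y)$ implies $\psi'(y)=0$. Differentiating the active constraints shows that $\xi'(\bar y)\ne0$ and that $\psi'=\alpha g_y+\beta b_y$, which is a $C^1$ function. Assumption 3 now gives $\psi'(\bar y)=0$ and $\psi''(\bar y)>0$. After shrinking $J$, the derivative $\psi'$ vanishes only at $\bar y$.

Next, let $u<w$ be consecutive points of $Y_K\cap J$, and let $y'$ be a best response to $\xi(u,w)$. Then $y'\notin I$, and so $g(\xi(u,w),y')<0$. Together with (3.2), this shows that $(\xi(u,w),y')$ is feasible in (1.1).

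Near $\xi(u,w)$ we have $b(x,u)>0$ and $g(x,w)>0$. Whatever the value of $y'$, the disjunctions for $u$ and $w$ therefore imply both constraints of (3.3). So the pair is a local minimiser of (1.1).

The next response is the crossing point in $(u,w)$. Since $g_y$ and $-b_y$ have positive upper and lower bounds, it divides this interval in a ratio bounded away from zero and infinity. Keep a part that contains the prescribed $y$ and repeat. The intervals shrink to $y$, and the iterates converge to $\xi(y)$. ∎

For small $\epsilon$, the assumptions hold in the production game of [21] without the market share constraint and the investment option. The proof also identifies the defect. Stationarity prescribes the ratio of the multipliers of $g$ and $b$, but the master problem attaches them to different responses and leaves the ratio free.

### 3.3 Computational complexity

One might hope to compute local minimisers rather than stationary points. The next result rules this out for polynomial-time algorithms with an NP oracle, unless the polynomial hierarchy collapses.

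**Theorem 3.5.** *Fix a rational $\epsilon>0$. It is $\Sigma_2^p$-hard to find a point at distance less than $1/2$ from a local minimiser of $P(\epsilon)$. This holds when $X$ and $Y$ are boxes, $g$ and $h$ are polynomials of bounded degree on $X\times Y$, and a point with $G(x,\epsilon)<0$ is given.*

*Proof.* Take a formula in 3-DNF with $q$ terms over $u,v\in\{-1,1\}^k$. The number $N(u,v)$ of satisfied terms is a multilinear cubic. Call $u$ a witness if $N(u,v)\ge1$ for all $v$. Deciding whether a witness exists is $\Sigma_2^p$-complete [20].

Let $x=(t,z)\in[-1,1]\times[-2,2]^k$ and $c^\top x=-t$. Define

$$W(x)=\max_{u,v\in[-1,1]^k}\{u^\top z+t(1-N(u,v))\},$$

$$E(x)=\sum_i\big||z_i|-t\big|+\max\{0,W(x)-\|z\|_1\}-\frac t4-(k+q+2)\max\{-t,0\}.$$

The maximum in $W$ is attained at a vertex. We have $E=E^+-E^-$, where

$$E^+=2\sum_i\max\{|z_i|,t\}+\max\{\|z\|_1,W\}-(k+\tfrac14)t,\qquad E^-=2\|z\|_1+(k+q+2)\max\{-t,0\}.$$

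Write each maximum of two terms as a maximum over their convex combinations. Then $E^\pm(x)$ becomes the maximum over a box of a polynomial $p^\pm(x,y^\pm)$ of bounded degree and polynomial size. With $y=(y^+,y^-,\lambda)$ and $\lambda\in[0,1]$, set

$$h=\lambda(p^+-2\epsilon)+(1-\lambda)p^-,\qquad g=\lambda-\tfrac12.$$

For fixed $\lambda$, the follower's best payoff is $E^-+\lambda(E-2\epsilon)$. Hence $x$ is feasible exactly when $E(x)\le0$, and $E(x)<0$ implies $G(x,\epsilon)<0$. The latter holds at $(-1,0)$.

The function $E$ is positively homogeneous. Feasible points with $t<0$ are therefore improved by scaling down, and the origin is the only feasible point with $t=0$.

If $x$ is feasible and $t>0$, then $3t/4\le|z_i|\le5t/4$ for all $i$. Moreover $\operatorname{sign}z$ is a witness, since otherwise $W-\|z\|_1\ge t$. Such a point is improved by scaling up unless $t=1$. Conversely, $(t,tu)$ is feasible for every witness $u$ and every $t\in[0,1]$.

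All local minimisers thus have $t=1$ if a witness exists, and $t=0$ otherwise. ∎

### 3.4 Rounded disjunctions

In [21], the disjunction $[a\le0]\vee[a'\le0]$ is written as $\lambda a+(1-\lambda)a'\le0$ for some $\lambda\in[0,1]$. We subtract one term. For $\mu>0$, let

$$R_\mu(a,a')=\min_{\lambda\in[0,1]}\{\lambda a+(1-\lambda)a'-\mu\lambda(1-\lambda)\}.$$

The minimiser $\lambda$ is the projection of $\frac12+\frac{a'-a}{2\mu}$ onto $[0,1]$, and the gradient of $R_\mu$ is $(\lambda,1-\lambda)$. In particular, $R_\mu$ is non-decreasing in both arguments. For fixed $\epsilon\ge0$, define

$$H(x)=\max_{y\in Y}R_\mu\big(g(x,y),\ h(x,y)-h^*(x)+\epsilon\big).$$

This function is $2L$-Lipschitz, and $G(x,\epsilon)-\mu/4\le H(x)\le G(x,\epsilon)$. Evaluating it takes two *subproblems*, that is, exact maximisations over $Y$: one for $h^*$ and one for $H$.

Put $\pi(s)=(s+\mu)^2/(4\mu)$, which lies in $[0,\mu]$ for $|s|\le\mu$. We have $-\mu\lambda(1-\lambda)=\max_{|s|\le\mu}\{(1-\lambda)s-\pi(s)\}$. The minimax theorem, applied to $\lambda$ and $s$, yields

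$$H(x)=\max_{|s|\le\mu}\{G(x,\epsilon+s)-\pi(s)\}.\tag{3.4}$$

The next lemma turns this identity into a statement on gradients.

**Lemma 3.6.** *Let $U$ be differentiable at $z$, and suppose that*

$$G(x,e)-G(z,e)\le U(x)-U(z)+\omega\|x-z\|$$

*for all $x$ near $z$. Then $\nabla U(z)$ lies within distance $\omega$ of $\partial G(\cdot,e)(z)$.*

*Proof.* For every $\omega'>\omega$, the point $z$ locally maximises $G(x,e)-\nabla U(z)^\top x-\omega'\|x-z\|$. Apply Clarke's sum rule and let $\omega'\downarrow\omega$. ∎

Finally, set $\rho=2L+9L^2/(2\mu)$. For fixed $y$ and $y'$, the two functions

$$R_\mu\big(g(x,y),\,h(x,y)-h(x,y')+\epsilon\big),\qquad R_\mu\big(g(x,y)+h(x,y'),\,h(x,y)+\epsilon\big)\tag{3.5}$$

have $\rho$-Lipschitz gradients. Indeed, $\lambda$ is $3L/(2\mu)$-Lipschitz in $x$, and the gradients of the two arguments are $2L$-Lipschitz and differ by at most $3L$.

The maximum of the second function over $(y,y')$ is $H+h^*$. Hence both $H+h^*$ and $h^*$ become convex when $\frac\rho2\|x\|^2$ is added. Wherever $H$ and $h^*$ are differentiable, any best response $y'$ and any maximiser $y$ in $H$ give

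$$\nabla H(x)=\lambda\nabla g(x,y)+(1-\lambda)\big(\nabla h(x,y)-\nabla h(x,y')\big).\tag{3.6}$$

## 4 Semi-infinite solution procedure

We now repair the local variant. We round the disjunctions, and we replace the variable $y'$ with the best stored response. Let $\epsilon>0$, and let $x_0$ be feasible for $P(\epsilon)$.

**Algorithm 1.**

1. **Initialisation.** Set $K=1$ and $\mu=1$. Let $Y_1$ consist of a best response to $x_0$.
2. **Master problem.** Put $h_K(x)=\max_{y\in Y_K}h(x,y)$. Let $x_K$ be any local minimiser of $c^\top x$ over $X$ subject to
$$R_\mu\big(g(x,y),\,h(x,y)-h_K(x)+\epsilon\big)\le0\quad\forall y\in Y_K.$$
3. **Subproblems.** Compute $h^*(x_K)$ and $H(x_K)$. Add both maximisers to $Y_K$ to form $Y_{K+1}$.
4. **Update.** If $H(x_K)\le\mu^2$ and $h^*(x_K)-h_K(x_K)\le\mu^2$, record $x_K$ and halve $\mu$. Increase $K$ and return to Step 2.

Each master problem has a solution, since its feasible region is compact and contains $x_0$.

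**Theorem 4.1.** *Algorithm 1 records infinitely many points. Every accumulation point $\bar x$ of the recorded points is feasible for $P(\epsilon)$. It is stationary if $\mathcal Y(\bar x)$ is a singleton.*

*Proof.* Let iterations $k<l$ use the same $\mu$. The best response stored in iteration $k$ gives $h^*(x_l)-h_l(x_l)\le2L\|x_l-x_k\|$. The point $x_l$ also satisfies the constraint of the other stored response, and $h_l\le h^*$. Therefore $H(x_k)\le2L\|x_l-x_k\|$, and so $H(x_l)\le4L\|x_l-x_k\|$. By compactness of $X$, the test in Step 4 eventually succeeds.

Recorded points satisfy $G(x,\epsilon)\le\mu^2+\mu/4$, which proves feasibility.

Now let recorded points $x_j$, with parameters $\mu_j\to0$ and $\rho_j$, converge to $\bar x$. Let $y_j'$ attain $h_j(x_j)$. Replacing $h_j$ with $h(\cdot,y_j')$ shrinks the feasible region of the master problem and keeps $x_j$ in it. Hence $x_j$ locally solves a smooth problem, whose Fritz John conditions read

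$$-(\alpha_jc+\beta_jv_j)\in N_X(x_j),\qquad\alpha_j,\beta_j\ge0,\qquad\alpha_j+\beta_j=1.$$

If $\beta_j=0$ infinitely often, then $\bar x$ is stationary. Otherwise we may assume that $v_j$ is a convex combination of gradients of active constraints. An active constraint implies $H(x_j)\ge-\mu_j^2$, and so $G(\bar x,\epsilon)=0$. It remains to show that the distance from $v_j$ to $\mathcal D(\bar x,\epsilon)$ tends to zero.

Put $d_j(x)=h^*(x)-h(x,y_j')$. Let $U_j$ be the maximum over $y\in Y$ of the first function in (3.5), with $y'=y_j'$. Then

$$U_j(x_j)\le2\mu_j^2,\qquad U_j(x)\ge v_j^\top(x-x_j)-\tfrac{\rho_j}2\|x-x_j\|^2.$$

The function $U_j(x)-v_j^\top(x-x_j)+\rho_j\|x-x_j\|^2$ thus has a minimiser $z_j$ over $\mathbb R^n$, and $\|z_j-x_j\|\le2\mu_j/\sqrt{\rho_j}$. Consequently

$$\operatorname{dist}(v_j,\partial U_j(z_j))\le4\mu_j\sqrt{\rho_j}\to0.\tag{4.1}$$

The responses $y_j'$ converge to the unique best response to $\bar x$, and so do all best responses to points that approach $\bar x$. By Danskin's theorem, $d_j$ has a Lipschitz constant $\omega_j\to0$ on a small ball around $z_j$. Also $d_j(z_j)\to0$. As in (3.4),

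$$U_j(x)=\max_{|s|\le\mu_j}\{G(x,\epsilon+d_j(x)+s)-\pi(s)\}.$$

Let $U_j$ be differentiable at a point $z$ inside that ball. Let $s$ be a maximiser at $z$, and put $e=\epsilon+d_j(z)+s$. Since $G$ is $1$-Lipschitz in its second argument, Lemma 3.6 places $\nabla U_j(z)$ within distance $\omega_j$ of $\mathcal D(z,e)$.

The set $\partial U_j(z_j)$ is the convex hull of limits of such gradients. The mapping $\mathcal D$ is bounded, has a closed graph and takes convex values. Hence all elements of $\partial U_j(z_j)$ approach $\mathcal D(\bar x,\epsilon)$ uniformly, and (4.1) completes the proof. ∎

## 5 Descent procedure

Theorem 4.1 gives no useful bound on the effort, and its master problems keep growing. The procedure of this section stores one aggregated normal instead of a set of responses. It allows ties, and it allows $\epsilon=0$.

### 5.1 Boundary search

Suppose that $H(x)\le\ell$ and $H(x+\Delta)>\ell+\gamma$, where $\gamma>0$ and $\|\Delta\|\le1$. We want a point of the segment at which $H$ is close to $\ell$ and increasing. Such points may be rare, and bisection on the values of $H$ alone need not find one.

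Write $x_t=x+t\Delta$ and let $y_t'$ be a best response to $x_t$. Let $\hat H(t)$ be the projection of $H(x_t)$ onto $[\ell,\ell+\gamma]$. Set

$$q(t)=\nabla h(x_t,y_t')^\top\Delta+\rho t,\qquad\kappa=3\rho/\gamma,\qquad\Phi(t)=\kappa\hat H(t)-q(t).$$

The *boundary search* starts from $[0,1]$ and repeatedly keeps a half on which $\Phi$ has the larger increment. It stops at an interval $[t_-,t_+]$ of length at most $1/(2\kappa)$ and returns $z=x_{t_+}$.

**Lemma 5.1.** *The returned point satisfies $\ell<H(z)<\ell+2\gamma$. If $H$ and $h^*$ are differentiable at $z$, then $\nabla H(z)^\top\Delta>0$. If in addition $\hat H$ rises by $\gamma$ across a retained interval of length $\sigma$, then $\nabla H(z)^\top\Delta\ge\gamma/(6\sigma)$.*

*Proof.* By Section 3.4, the functions $B(t)=h^*(x_t)+\rho t^2/2$ and $A(t)=H(x_t)+B(t)$ are convex, and $q(t)$ is a subgradient of $B$. So $q$ is non-decreasing, and $q(1)-q(0)\le2L+\rho\le2\rho$.

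On any interval across which $\hat H$ rises by $\gamma$, the increment of $\Phi$ is therefore at least $\rho$. This includes $[0,1]$. The average slope of $\Phi$ never decreases during the search. With $\Gamma=\hat H(t_+)-\hat H(t_-)$, we obtain

$$\kappa\Gamma>q(t_+)-q(t_-)\ge0.$$

Since $\Gamma>0$, we have $H(z)>\ell$, $H(x_{t_-})<\ell+\gamma$ and $H(z)-H(x_{t_-})\ge\Gamma$. Lipschitz continuity gives $H(z)<\ell+\gamma+L/\kappa<\ell+2\gamma$.

By convexity of $A$ and $B$,

$$\nabla H(z)^\top\Delta=A'(t_+)-q(t_+)\ge\frac\Gamma{t_+-t_-}+q(t_-)-q(t_+)\ge\frac\Gamma{2(t_+-t_-)}>0.$$

Under the last hypothesis, the final average slope of $\Phi$ is at least $\rho/\sigma$. Hence $\Gamma/(t_+-t_-)\ge\rho/(\kappa\sigma)=\gamma/(3\sigma)$. ∎

### 5.2 A dimension-free bound

Fix $\epsilon\ge0$ and $\delta,\eta,\mu\in(0,1]$. Put $T=\lfloor8D/(\delta\eta)\rfloor+1$ and $\gamma=\mu/T$.

**Algorithm 2.**

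1. **Initialisation.** Set $x=x_0$, $\ell=-4\mu$ and $w=c$.
2. **Termination criterion.** If $\|w\|<\eta$, return $x$.
3. **Trial step.** Draw $d$ uniformly from the ball of radius $\eta/8$ around $-w/\|w\|$. Put $\Delta=\delta d/2$ and $x^+=x+\Delta$. Apply the first case that holds.
   - (a) If $c^\top d>-\eta/4$, set $\nu=c$.
   - (b) If $x^+\notin X$, let $\nu$ be the unit vector pointing to $x^+$ from its projection onto $X$.
   - (c) If $H(x^+)>\ell+\gamma$, run the boundary search. Compute $\nabla H(z)$ by (3.6) and set $\nu=\nabla H(z)/\|\nabla H(z)\|$.
   - (d) Otherwise set $x=x^+$, increase $\ell$ by $\gamma$, reset $w=c$ and go to Step 2.
4. **Aggregation.** Replace $w$ with the shortest vector on the segment from $w$ to $\nu$. Go to Step 2.

**Theorem 5.2.** *Let $x_0\in X$ satisfy $G(x_0,\epsilon)\le-4\mu$. With probability one, Algorithm 2 stops after at most $17T/\eta^2$ trial steps and*

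$$O\!\left(\frac T{\eta^2}\log\frac{2LT}\mu\right)$$

*subproblems, where the implied constant is absolute. All iterates are feasible for $P(\epsilon)$ and for $P$. The output is $(\delta,\eta)$-stationary with respect to $\mu$-normals.*

*Proof.* The boundary search returns $x+t\Delta$ for a dyadic $t>0$. Conditionally on the past, each of these countably many points has a density. By Rademacher's theorem, $H$ and $h^*$ are almost surely differentiable at all of them. So case (c) is well defined.

Each move in case (d) lowers $c^\top x$ by at least $\delta\eta/8$, so there are at most $T-1$ moves. Throughout the run we therefore have

$$H(x)\le\ell,\qquad-4\mu\le\ell,\qquad\ell+\gamma\le-3\mu.$$

It follows that $G(x,\epsilon)\le H(x)+\mu/4<0$, which gives feasibility.

In cases (a)–(c) we have $\nu^\top d>-\eta/4$. For (b) this follows from convexity of $X$, and for (c) from Lemma 5.1. Thus

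$$\nu^\top w\le\tfrac38\eta\|w\|\le\tfrac12\|w\|^2.$$

Since $\|\nu-w\|\le2$, the step $s=\|w\|^2/8$ gives

$$\|w+s(\nu-w)\|^2\le\|w\|^2-s\|w\|^2+4s^2=\|w\|^2-\tfrac1{16}\|w\|^4.$$

Each aggregation thus raises $\|w\|^{-2}$ by at least $1/16$, and at most $16/\eta^2$ aggregations occur in succession. This bounds the number of trial steps. Each of them needs $O(\log2\kappa)$ subproblems, and $2\kappa\le39L^2T/\mu^2$.

At termination, $w$ is a convex combination of $c$, unit normals of $X$ and vectors $\nabla H(z)/\|\nabla H(z)\|$. All of them were generated since the last move, so they belong to points within distance $9\delta/16$ of $x$.

Consider such a point $z$. Lemma 5.1 gives $-4\mu<H(z)<-2\mu$. Let $s$ attain the maximum in (3.4) at $z$, and put $e=\epsilon+s$. Then $-4\mu<G(z,e)<-\mu$, and Lemma 3.6 with $\omega=0$ gives $\nabla H(z)\in\partial G(\cdot,e)(z)$.

So $\nabla H(z)$ is a limit of convex combinations of gradients of $G(\cdot,e)$ at points arbitrarily close to $z$. Its normalisation is therefore a limit of unit vectors that are non-negative combinations of $\mu$-normals. By the triangle inequality, the weights in each such combination sum to at least one. Substitute approximations accurate enough to preserve $\|w\|<\eta$, and divide by the total weight. This is the convex combination required in Definition 3.2. ∎

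To resolve a tolerance $\epsilon>0$, one takes $\mu$ to be a small fraction of $\epsilon$. The cost then grows only like $\log(1/\epsilon)$.

### 5.3 The exact problem

For degenerate followers, approximations of $P$ can converge at an arbitrarily poor Hölder rate. A method whose cost is polynomial in $1/\mu$ would inherit this rate in its exponent. In Theorem 5.2 the rate only affects a constant factor.

One difficulty remains: a $\mu$-normal need not be close to an exact normal. We show that the normals which the boundary search actually finds are close, with high probability.

**Theorem 5.3.** *Let $Y$, $g$ and $h$ be semi-algebraic, and let $x_0\in X\cap\Omega$. There is an integer $k$, depending only on the instance and on $x_0$, with the following property. For all $\delta,\eta,p\in(0,\frac12]$, Algorithm 2 with $\epsilon=0$ and $\mu=(\delta\eta p)^k$ almost surely returns a point of $X\cap\Omega$ after*

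$$O\!\left(\frac1{\delta\eta^3}\log\frac1{\delta\eta p}\right)$$

*subproblems. With probability at least $1-p$, this point is $(\delta,2\eta)$-stationary with respect to exact normals. The implied constant depends on the instance and on $x_0$.*

The proof uses four standard facts. Throughout, $C$ denotes constants that depend only on the instance.

- **(F1)** If two continuous semi-algebraic functions on a compact semi-algebraic set have the same zeros, then $|f_1|\le C|f_2|^\theta$ for some $\theta>0$. This is the Łojasiewicz inequality [4].
- **(F2)** Within a fixed ball, the $r$-neighbourhood of a semi-algebraic set of dimension less than $n$ has volume at most $Cr$ [23].
- **(F3)** The boundary of a semi-algebraic set has dimension less than $n$. Outside a semi-algebraic subset of dimension at most $n-2$, it is locally a $C^1$ hypersurface [4].
- **(F4)** Semi-algebraic families admit semi-algebraic selections. The functions in such a family are $C^1$ near almost every point of their domains, and their restrictions to lines have a uniformly bounded number of monotone pieces [11].

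By integration along coordinate lines, (F4) implies

$$\int_Z\|\nabla f\|\le C\sup_Z|f|\tag{5.1}$$

uniformly over a semi-algebraic family of functions $f$ whose domains $Z$ lie in the unit ball.

*Proof of Theorem 5.3.* We may assume that $\Omega\ne\mathbb R^n$, since otherwise case (c) never occurs for small $\mu$. Put $\zeta=\delta\eta p$. There are at most $C\zeta^{-3}$ trial steps. Conditionally on the past, each $\Delta$ has a density bounded by $M=C\zeta^{-n}$.

We use a distance $r\le\operatorname{dist}(x_0,\partial\Omega)$ and a length $\sigma\in[\mu,1]$ that is a power of two. Both are chosen at the end. For each trial step we exclude three events.

*First event: $x^+$ lies within distance $r$ of $\partial\Omega$.* By (F2), its probability is at most $CMr$. As long as it does not occur, all iterates have distance at least $r$ from $\partial\Omega$.

*Second event: one of the points $x+t\Delta$, $t\in\{\sigma,2\sigma,\dots,1\}$, lies in the layer*

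$$\Lambda=\{z\in X:-4\mu<G(z,0)<0\}.$$

Apply (F1) to $G(\cdot,0)$ and the distance to the complement of $\Omega$, on a ball containing $X$. With (F2), this gives $\operatorname{vol}\Lambda\le C\mu^\theta$. Each of the $1/\sigma$ points has density at most $M\sigma^{-n}$. The probability is therefore at most $CM\sigma^{-n-1}\mu^\theta$.

Suppose that case (c) applies and the second event does not occur. At every multiple $t$ of $\sigma$, including zero, we then have $\hat H(t)=\ell$ if $x_t\in\Omega$ and $\hat H(t)=\ell+\gamma$ otherwise. Since $\sigma\ge\mu\ge1/(2\kappa)$, the search retains an interval of length $\sigma$. On it $\Phi$ has a positive increment, so it starts inside $\Omega$ and ends outside.

This interval contains an *exit time* $t_0$, meaning that $x_{t_0}\notin\Omega$ while $x_t\in\Omega$ for all $t$ slightly below $t_0$. By Lemma 5.1, the search returns a point $x_{t_1}$, with $t_1\in(0,1]$, such that

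$$|t_1-t_0|\le\sigma,\qquad|H(x_{t_1})|\le4\mu,\qquad\nabla H(x_{t_1})^\top\Delta\ge\frac\gamma{6\sigma}.\tag{5.2}$$

*Third event: $\Delta\in Z$.* Here $Z$ consists of those $\Delta$ in the unit ball for which some exit time $t_0\in(0,1]$ and some $t_1\in(0,1]$ satisfy (5.2), but the normalised gradient of $H$ at $x_{t_1}$ is not within distance $\eta$ of an exact normal at $x_{t_0}$.

These sets form a semi-algebraic family with parameters $(x,\mu,\gamma,\sigma,\eta)$. Select $t_0(\Delta)$ and $t_1(\Delta)$ by (F4). The rays from $x$ that meet the exceptional set in (F3) form a null set. Hence, for almost every $\Delta\in Z$, both selections are $C^1$ near $\Delta$ and $\partial\Omega$ is a $C^1$ hypersurface near $x_{t_0}$.

Let $\nu$ be a unit normal there. Differentiating the relation $x+t_0(\Delta)\Delta\in\partial\Omega$ with respect to $\Delta$ gives

$$t_0\nu+(\nu^\top\Delta)\nabla t_0=0.$$

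Hence $\nu^\top\Delta\ne0$, and we orient $\nu$ so that $\nu^\top\Delta>0$. The ray arrives transversally from within $\Omega$, so $\nu$ is an exact normal. Moreover,

$$\nu=-\nabla t_0/\|\nabla t_0\|,\qquad\|\nabla t_0\|\ge t_0\ge r.$$

Now put $f_1=t_1-t_0$ and $f_2(\Delta)=H(x+t_1(\Delta)\Delta)$, and write $v=\nabla H(x_{t_1})$. The chain rule gives $\nabla f_2=t_1v+(v^\top\Delta)\nabla t_1$, that is,

$$\frac{t_1}{v^\top\Delta}\,v=-\nabla t_0+E,\qquad E=-\nabla f_1+\frac{\nabla f_2}{v^\top\Delta}.$$

Therefore $v/\|v\|$ lies within distance $2\|E\|/r$ of $\nu$. By the definition of $Z$, it follows that $\|E\|>\eta r/2$ almost everywhere on $Z$. On the other hand, (5.1) and (5.2) give

$$\int_Z\|E\|\le C\sigma+C\mu\,\frac\sigma\gamma\le CT\sigma.$$Thus $\operatorname{vol}Z\le CT\sigma/(\eta r)$, and the third event has probability at most $M$ times this bound.

Altogether, the probability that one of the three events ever occurs is at most

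$$C\zeta^{-n-3}\Big(r+\frac{T\sigma}{\eta r}+\sigma^{-n-1}\mu^\theta\Big).$$

Note that $\zeta\le1/8$ and $T/\eta\le C\zeta^{-2}$. Choose successively $r=\zeta^{k_1}$, then $\sigma$ within a factor of two of $\zeta^{k_2}$, and then $\mu=\zeta^k$. For sufficiently large exponents, independent of $\delta$, $\eta$ and $p$, the bound is at most $\zeta\le p$. The requirements on $r$ and $\sigma$ then hold as well, and so does $G(x_0,0)\le-4\mu$.

Theorem 5.2 now gives the number of subproblems, and its proof shows that all iterates lie in $X\cap\Omega$. If none of the events occurs, every vector from case (c) is within $\eta$ of an exact normal on the corresponding trial segment. Substituting these normals into the final $w$ gives a convex combination of norm at most $2\eta$. ∎

## 6 Conclusion

The local variant proposed in [21] can fail even when the follower is strictly concave and $P(\epsilon)$ is a linear program. Rounded disjunctions correct this at limits with a unique best response. Combined with a boundary search, they give a local method whose bound is independent of the dimensions and logarithmic in the rounding parameter. For semi-algebraic data, this method reaches approximate stationarity in the exact problem from any strictly feasible start.

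The results have limits. We count exact global subproblems and assume exact arithmetic, and we report no computational experiments. Our conditions are of Fritz John type, so they can also hold where the feasible region is very thin. The constant in Theorem 5.3 is not explicit and may grow with the dimension. It remains open whether the order $\delta^{-1}\eta^{-3}$ is optimal, and whether similar bounds hold when the follower's feasible set depends on the leader's decision.
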